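# Asymptotics of the data cloud wrapper by one integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of *Data geometric supervised learning* [Anonymous(2015)], the linear representation and asymptotic normality of the *data cloud wrapper* (DCW). Strong consistency is obtained along the way. One integration by parts computes the covariance between an order statistic and its linear approximation, and this bounds the remainder in mean square. The standard proofs study a random process at fixed points and then need a further lemma to reach the random estimator. Ours needs neither step. No hypothesis is added, and the same computation gives a finite-sample bound.

## 1 Introduction

We present an elementary proof of the large-sample theory of the DCW, a weighted version of the projection quantile of [Mukhopadhyay and Chatterjee(2011)]. The DCW was introduced in [Anonymous(2015)], hereafter the *source paper*, to describe the shape of a multivariate sample. Theorem 3.1 there states that it is strongly consistent. Theorem 3.2, which we take as the main theorem, states that its error is an average of independent terms up to $o_P(n^{-1/2})$. We prove both.

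The proof has two notable features. First, its only substantial step is the variance of a sum of two random variables, computed at a fixed sample size. Second, it uses no theorem on quantile asymptotics, empirical processes or minimizers of random functions. Beyond basic integration, it uses the first two moments of the Beta distribution, the strong law of large numbers, the central limit theorem and Slutsky's lemma.

Section 2 fixes notation and discusses earlier work. The theorems are stated in Section 3 and proved in Section 4. We compare the argument with the standard ones in Section 5, and close with some caveats in Section 6.

## 2 The sample quantile

We write $\mathbb I_A$ for the indicator of $A$. For a distribution function $F$ and $0<v<1$, let $Q(v)=\inf\{q:F(q)\ge v\}$. Right continuity of $F$ gives

$$Q(v)\le q\iff v\le F(q). \tag{1}$$

Hence $Q(U)$ has distribution function $F$ when $U$ is uniform on $(0,1)$, whether or not $F$ is continuous.

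The $k$-th smallest of $m$ independent uniform variables, say $B$, has the Beta density proportional to $x^{k-1}(1-x)^{m-k}$. Therefore

$$\mathbb EB=\frac{k}{m+1},\qquad (m+1)\operatorname{Var}B=\frac{k(m+1-k)}{(m+1)(m+2)}=\mathbb E[B(1-B)]. \tag{2}$$

The linear representation of a sample quantile is due to [Bahadur(1966)], and the exact order of its remainder to [Kiefer(1967)]. The simplest earlier proof we know of the in-probability version is that of [Ghosh(1971)]. That version also follows from the theory of convex minimization in [Haberman(1989)], [Niemiro(1992)] and [Hjort and Pollard(1993)]. Another method conditions on the number of observations below the population quantile; see [Gribkova and Helmers(2011)].

The work closest to ours is [Duttweiler(1973)], which finds the exact mean square error of Bahadur's approximation for uniform samples and transfers it to other distributions through $Q$. That overall plan is his. Mean square approximation of an order statistic by a sum of independent terms also appears in [Stigler(1969)], through Hájek's projection. Our integration by parts is a form of the covariance identity of [Hoeffding(1940)]. What we contribute is the observation that this identity, combined with (2), reduces the mean square estimate to a few lines.

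## 3 The data cloud wrapper

Let $X,X_1,X_2,\ldots$ be independent and identically distributed in $\mathbb R^p$. Fix $\mathbf u$ with $\|\mathbf u\|<1$, and let $\mathbf e_{\mathbf u}=\mathbf u/\|\mathbf u\|$, with $\mathbf e_{\mathbf 0}=\mathbf 0$. Put

$$\alpha=\frac{1+\|\mathbf u\|}{2},\qquad X_{\mathbf u}=\langle X,\mathbf e_{\mathbf u}\rangle,\qquad X_{\mathbf u\perp}=X-X_{\mathbf u}\mathbf e_{\mathbf u}.$$

Given a weight $w_{\mathbf u}>0$ and tuning parameters $b$ and $\epsilon$, define

$$J=\mathbb I_{\{\|X_{\mathbf u\perp}\|\le\epsilon\}},\qquad Y=w_{\mathbf u}\exp\!\left(-b\,\frac{\|X_{\mathbf u\perp}\|}{\|X\|}\right)X_{\mathbf u},$$

with $Y=0$ when $X=\mathbf 0$. Let $(J_i,Y_i)$ be the pair obtained from $X_i$, and call $Y_i$ *retained* if $J_i=1$. The criterion and score of the source paper are

$$\Psi_{\mathbf u}(X,q)=J\big[\,|Y-q|+\|\mathbf u\|(Y-q)\big],\qquad g_{\mathbf u}(X,q)=2J\big(\mathbb I_{\{Y\le q\}}-\alpha\big).$$

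In that paper's theorems these are functions of $q$ and a single observation, so the weight $w_{\mathbf u}$ and any centering and scaling are non-random. We work in the same setting and return to this point in Section 6.

Let $m=J_1+\cdots+J_n$. The sample DCW is $q_{\mathbf u}\mathbf e_{\mathbf u}$, where $q_{\mathbf u}$ is a sample $\alpha$-quantile of the $m$ retained values. Equivalently, $q_{\mathbf u}$ minimizes $\sum_{i\le n}\Psi_{\mathbf u}(X_i,q)$. We allow any measurable choice of minimizer.

As in the source paper, the standing assumption is that $M(q)=\mathbb E\Psi_{\mathbf u}(X,q)$ is finite and has a unique minimizer $q^*_{\mathbf u}$.

**Theorem 3.1** *With probability one, $q_{\mathbf u}\to q^*_{\mathbf u}$ as $n\to\infty$.*

**Theorem 3.2** *Suppose also that $M$ is twice differentiable at $q^*_{\mathbf u}$, with $H=M''(q^*_{\mathbf u})>0$. Let $S_n=\sum_{i\le n}g_{\mathbf u}(X_i,q^*_{\mathbf u})$ and $V=\operatorname{Var}g_{\mathbf u}(X,q^*_{\mathbf u})$. Then*

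$$n^{1/2}(q_{\mathbf u}-q^*_{\mathbf u})=-n^{-1/2}H^{-1}S_n+o_P(1),$$

*and the left side converges in distribution to $N(0,H^{-1}VH^{-1})$.*

The source paper also assumes that $g_{\mathbf u}$ has a finite second moment, that $M''$ is continuous at $q^*_{\mathbf u}$, and that $X$ is absolutely continuous. The first condition is automatic, since $|g_{\mathbf u}|\le2$. We do not use the other two.

## 4 Proofs using integration by parts

### 4.1 A variance inequality

**Lemma 4.1** *Let $B$ be the $k$-th smallest of independent uniform variables $U_1,\ldots,U_m$, where $1\le k\le m$. For $0<\alpha<1$, let $T=\sum_{j\le m}(\mathbb I_{\{U_j\le\alpha\}}-\alpha)$. Then*

$$\operatorname{Var}\big(T+(m+1)B\big)\le(m+1)\,\mathbb E|B-\alpha|.$$

*Proof.* The tent function $\phi(x)=\min(x,\alpha)-\alpha x$ vanishes at $0$ and $1$, and $T=\sum_j\phi'(U_j)$ almost surely.

Hold all variables except $U_j$ fixed. Then $B$ is a continuous, piecewise linear function of $U_j$, with slope $1$ where $U_j$ is the $k$-th smallest and slope $0$ elsewhere. Integrating by parts in $U_j$, and then averaging over the other variables, gives

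$$\mathbb E[\phi'(U_j)B]=-\mathbb E\big[\phi(U_j)\mathbb I_{\{U_j=B\}}\big].$$

Almost surely exactly one $U_j$ equals $B$. Summing over $j$ and using $\mathbb ET=0$, we get

$$\operatorname{Cov}(T,B)=-\mathbb E\phi(B). \tag{3}$$

Now use (2), (3) and $\operatorname{Var}T=m\alpha(1-\alpha)$:

$$\frac{\operatorname{Var}\big(T+(m+1)B\big)}{m+1}\le\mathbb E\big[\alpha(1-\alpha)+B(1-B)-2\phi(B)\big]=\mathbb E\big[\,|B-\alpha|-(B-\alpha)^2\big].$$

Dropping the last term proves the lemma. ∎

### 4.2 Proof of Theorem 3.1

Write $q_n$ for $q_{\mathbf u}$ and $q^*$ for $q^*_{\mathbf u}$. Let $\rho=\mathbb P[J=1]$, which is positive because otherwise $M\equiv0$. By the strong law, $m/n\to\rho$ almost surely. Let $F$ be the distribution function of $Y$ given $J=1$, and let $Q$ be its quantile function.

For $m\ge1$, the smallest and largest sample $\alpha$-quantiles are the retained values of ranks $k=\lceil m\alpha\rceil$ and $k=\lfloor m\alpha\rfloor+1$. Every other choice lies between these two, so it suffices to prove both theorems for each of them. In either case $1\le k\le m$ and $|k-(m+1)\alpha|\le1$.

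Given $(J_i)$, the retained values are independent with distribution function $F$. Both theorems depend only on the joint law of $(J_i)$ and these values. We may therefore take the $j$-th retained value to be $Q(U_j)$, where $U_1,U_2,\ldots$ are independent uniform variables, independent of $(J_i)$. Then, for $m\ge1$,

$$q_n=Q(B_n),\qquad B_n=\text{the }k\text{-th smallest of }U_1,\ldots,U_m.$$

Set $B_n=\alpha$ when $m=0$.

Almost surely, the fraction of $U_1,\ldots,U_m$ not exceeding $x$ tends to $x$ for every rational $x\in(0,1)$. Since $k/m\to\alpha$, it follows that

$$B_n\to\alpha\quad\text{almost surely.} \tag{4}$$

The function $\Psi_{\mathbf u}(X,\cdot)$ is convex and $2$-Lipschitz, with right derivative $g_{\mathbf u}(X,\cdot)$. So $M$ is convex, and by bounded convergence its right derivative is

$$M'_+(q)=2\rho\,\big(F(q)-\alpha\big). \tag{5}$$

Since $q^*$ is the only minimizer, $F(q^*-\delta)<\alpha<F(q^*+\delta)$ for every $\delta>0$. By (4) and (1), almost surely $q^*-\delta<q_n\le q^*+\delta$ for all large $n$. ∎

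### 4.3 Proof of Theorem 3.2

By (5), $F(q^*)=\alpha$ and $F'(q^*)=f$, where $f=H/(2\rho)$. By (1), $S_n=2\sum_{j\le m}(\mathbb I_{\{U_j\le\alpha\}}-\alpha)$. Put

$$R_n=\tfrac12S_n+(m+1)(B_n-\alpha).$$

Given $m\ge1$, the mean of $R_n$ is $k-(m+1)\alpha\in[-1,1]$, and Lemma 4.1 bounds its variance. If $m=0$ then $R_n=0$. Hence, by (4) and bounded convergence,

$$\mathbb ER_n^2\le1+\mathbb E\big[(m+1)|B_n-\alpha|\big]=o(n). \tag{6}$$

Next, (1) gives $F(q_n-)\le B_n\le F(q_n)$. As $q\to q^*$, both $F(q-)$ and $F(q)$ equal $\alpha+(f+o(1))(q-q^*)$, and both equal $\alpha$ at $q=q^*$. So by Theorem 3.1, almost surely, $B_n-\alpha=f_n\cdot(q_n-q^*)$ with $f_n\to f$.

Thus $H_n=2(m+1)f_n/n\to H>0$ almost surely. For all large $n$, the definition of $R_n$ rearranges to

$$n^{1/2}(q_n-q^*)=H_n^{-1}\big(-n^{-1/2}S_n+2n^{-1/2}R_n\big). \tag{7}$$

By (6), $n^{-1/2}R_n\to0$ in probability. The $n$ terms $g_{\mathbf u}(X_i,q^*)$ of $S_n$ are independent, identically distributed and bounded, with mean zero. So $n^{-1/2}S_n$ converges in distribution to $N(0,V)$. Both assertions now follow from (7) and Slutsky's lemma. ∎

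## 5 Comparison with standard proofs

The source paper refers its proofs to a supplementary sketch, which we have not seen. We therefore compare with the two shortest earlier arguments we know.

Both first analyze a random function at the deterministic points $q^*+tn^{-1/2}$. Since the estimator is random, both then need a second argument. [Ghosh(1971)] proves a lemma on pairs of random sequences, using tightness and a finite grid of values of $t$. [Hjort and Pollard(1993)] use one lemma to make the convergence of convex processes uniform on compact sets, and another to compare their minimizers.

Identity (3) concerns the random order statistic itself, so neither stage occurs here. In exchange, we use the quantile transform (1) and the Beta moments (2).

| Proof | Basic estimate | Passage from fixed $t$ to the estimator |
|---|---|---|
| Ghosh | Variance of an empirical increment, for each $t$ | Inversion, then a tightness and grid lemma |
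| Hjort and Pollard | Quadratic expansion of the criterion, for each $t$ | Uniform convergence lemma and minimizer lemma |
| Section 4 | One variance, from (2) and (3) | Not needed |

Table 1: The steps in three proofs of the linear representation.

Relative to [Duttweiler(1973)], we replace an exact evaluation of the mean square error by the inequality of Lemma 4.1. The expectation $\mathbb E\phi(B)$ never has to be evaluated, because it combines with the two variances under a single expectation.

The proof also gives a rate with almost no further work. By (2), $(m+1)\operatorname{Var}B\le1/4$. For our ranks $k$ this yields $(m+1)\mathbb E|B-\alpha|\le1+\tfrac12\sqrt{m+1}$, so (6) gives

$$\mathbb ER_n^2\le2+\tfrac12\sqrt{n+1}\qquad\text{for every }n.$$

Suppose in addition that $F(q^*+h)=\alpha+fh+O(|h|^{3/2})$. Then $f_n-f=O_P(n^{-1/4})$ by Theorem 3.2, while $m/n-\rho=O_P(n^{-1/2})$. By (7), the remainder in Theorem 3.2 is then $O_P(n^{-1/4})$. This is the order in probability found for ordinary quantiles by [Kiefer(1967)].

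## 6 Conclusions and future directions

The linear representation of the DCW follows from one covariance identity. The proof never uses the formulas defining $J$ and $Y$, so it applies to any fixed rule for weighting and retaining observations. We claim no priority for the identity itself, and our account of [Duttweiler(1973)] rests on its abstract.

One caveat concerns estimated weights. The algorithm in the source paper computes $w_{\mathbf u}$ from the data, whereas its theorems treat it as fixed. Replacing $w_{\mathbf u}$ by an estimate $\hat w>0$ changes $q_n$ to $\hat q_n=(\hat w/w_{\mathbf u})q_n$. Strong consistency therefore persists if $\hat w\to w_{\mathbf u}$ almost surely. However,

$$n^{1/2}(\hat q_n-q_n)=q_n\,n^{1/2}(\hat w/w_{\mathbf u}-1).$$

So when $q^*\ne0$, the estimator $\hat q_n$ has the representation of Theorem 3.2 if and only if $\hat w-w_{\mathbf u}=o_P(n^{-1/2})$. The restriction thus belongs to the theorem and not to our proof. Finding the additional terms caused by estimating the weight, center and scale together is a natural next problem.

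## References

[Anonymous(2015)] Anonymous. Data geometric supervised learning. Manuscript submitted to AISTATS 2015.

[Bahadur(1966)] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 37:577–580, 1966.

[Duttweiler(1973)] D. L. Duttweiler. The mean-square error of Bahadur's order-statistic approximation. *Ann. Statist.*, 1:446–453, 1973.

[Ghosh(1971)] J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.*, 42:1957–1961, 1971.

[Gribkova and Helmers(2011)] N. Gribkova and R. Helmers. On the Bahadur–Kiefer representation for intermediate sample quantiles. arXiv:1106.2260, 2011.

[Haberman(1989)] S. J. Haberman. Concavity and estimation. *Ann. Statist.*, 17:1631–1661, 1989.

[Hjort and Pollard(1993)] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

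[Hoeffding(1940)] W. Hoeffding. Maßstabinvariante Korrelationstheorie. *Schriften Math. Inst. Univ. Berlin*, 5:181–233, 1940.

[Kiefer(1967)] J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 38:1323–1342, 1967.

[Mukhopadhyay and Chatterjee(2011)] N. Mukhopadhyay and S. Chatterjee. High dimensional data analysis using multivariate generalized spatial quantiles. *J. Multivariate Anal.*, 102:768–780, 2011.

[Niemiro(1992)] W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, 20:1514–1533, 1992.

[Stigler(1969)] S. M. Stigler. Linear functions of order statistics. *Ann. Math. Statist.*, 40:770–788, 1969.
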